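# Minimax Approximation Regret of Stochastic $k$-Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $\alpha$-regret bounds of Nie, Aggarwal and Quinn for $k$-submodular bandits with full-bandit feedback can be improved. To each constraint we attach the number $\Gamma=\max_z\sum_a\sqrt{z_a}$, where $z$ ranges over fractional feasible solutions. Under a sparsity condition, which holds for every matroid once $k\ge17/\alpha$, we prove that the minimax $\alpha$-regret is $\Theta(\min\{T,\Gamma^2\})$ for (i) monotone functions with any matroid constraint and any fixed $\alpha<1/2$, (ii) non-monotone functions with any matroid constraint and $\alpha<\sqrt2-1$, and (iii) monotone functions with individual size constraints and $\alpha<7/20$. This settles, up to constant factors, all of their problems with ratio $1/3$. At ratio $1/2$ the formula fails: we prove a lower bound of $\Omega(\Gamma\sqrt T)$ over a polynomial range of horizons.

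## 1 INTRODUCTION

In sensor placement and influence maximization, a learner repeatedly selects some of $n$ elements, gives each one of $k$ types, and sees a single noisy reward. Diminishing returns are modeled by a $k$-submodular mean reward. Exact maximization is intractable, so the learner is compared with an $\alpha$ fraction of the optimum.

Nie, Aggarwal and Quinn (2024) gave the first sublinear $\alpha$-regret bounds for this combinatorial multi-armed bandit (CMAB) problem. Their bounds are $\tilde O((nk)^{1/3}MT^{2/3})$ for a matroid of rank $M$ and $\tilde O((nk)^{1/3}BT^{2/3})$ for individual budgets $B_1,\dots,B_k$ with sum $B$. They left lower bounds open.

These bounds, and their later improvements, describe a constraint mainly by the size of a solution. Consider, however, $k$ companies that seed content in a network. Should the cost of learning be the same when they have equal budgets as when one company holds nearly the whole budget? In this paper we show that it is not, and we identify the cost for each individual constraint.

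**Our Contributions:** Let $\Gamma$ be the quantity defined in (1).

- For every constant $\alpha>0$, we prove that the $\alpha$-regret is $\Omega(\min\{T,\Gamma^2\})$ under every sufficiently sparse matroid or individual size constraint.
- For every matroid, we give an algorithm with regret $O(\Gamma^2)$ at every fixed $\alpha<1/2$ for monotone rewards, and at every fixed $\alpha<\sqrt2-1$ for non-monotone rewards with $k\ge2$. Since $\Gamma^2\le nkM$, this improves the best known bound $O(nkM^2)$ by a factor of at least $M$.
- For monotone rewards under individual size constraints, we give an algorithm with $1/3$-regret $O(\Gamma^2)$. Here $\Gamma^2=n(\sum_i\sqrt{B_i})^2$ when $B\le n$.
- For every matroid, we prove that the $1/2$-regret is $\Omega(\Gamma\sqrt T)$ over a range of horizons that grows with $k$ and $M$. Thus the monotone range $\alpha<1/2$ cannot be extended.

**Table 1.** Earlier upper bounds and our minimax bounds. The first earlier bound is from Nie et al. (2024), and the others are from Quinn and Aggarwal (2026). The lower bounds in the $\Theta$ entries assume the sparsity condition of Theorem 3.2. Entries marked † hold for the horizons of Theorem 6.1.

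| Objective | Constraint | $\alpha$ | Earlier bound | This paper |
|---|---|---|---|---|
| Monotone | Individual size, $B\le n$ | $1/3$ | $\tilde O((nk)^{1/3}BT^{2/3})$ | $\Theta(\min\{T,n(\sum_i\sqrt{B_i})^2\})$ |
| Non-monotone | Total size | $1/3$ | $O(nkB^2)$ | $\Theta(\min\{T,nkB\})$ |
| Non-monotone | Matroid | $1/3$ | $O(nkM^2)$ | $\Theta(\min\{T,\Gamma^2\})$ |
| Monotone | Matroid | $<1/2$ | $O(nkM^2)$ | $\Theta(\min\{T,\Gamma^2\})$ |
| Monotone | Matroid | $1/2$ | $O((nkM^2)^{1/3}T^{2/3})$ | $\Omega(\Gamma\sqrt T)$ † |
| Non-monotone, monotone | None | $\frac12$, $\frac k{2k-1}$ | $O((n^2k)^{1/3}T^{2/3})$ | $\Omega(n\sqrt{kT})$ † |

The main difficulty in matching the lower bound is that one feasible play must carry information about many marginal gains at once. Approximation proofs use the gain of an element at the moment of its insertion. Probing that moment informs us about one element only, which costs a factor $M$. For matroids we shuffle the insertions within geometric time windows and probe a whole window. We show that shuffling loses an arbitrarily small amount in the ratio, although each insertion changes which later insertions are possible.

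**Remark 1.1.** We do not determine the rate at exactly $\alpha=1/2$, and we have not optimized constants. As in Nie et al. (2024), rewards lie in $[0,1]$. The upper bounds use this assumption.

**Related works:**

*$k$-submodular CMAB.* Soma (2019) treated the unconstrained online problem with richer feedback. The closest work is Quinn and Aggarwal (2026). Building on Pedramfar and Aggarwal (2024), they introduced feasible linearizations. They showed that square-root regularization and the inequality $Y^2\le Y$ give horizon-independent regret below the ratio of a linearization. Section 2.4 is a constraint-specific version of that argument. The ratios $1/2$ and $\sqrt2-1$ also appear in their work, the latter following an offline result of Chen et al. (2026). Our contributions are the lower bounds and the linearizations whose variance matches them. We know of no earlier minimax $\alpha$-regret lower bound for these problems.

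*Submodular CMAB.* For $k=1$, Tajdini et al. (2024) proved lower bounds against a greedy benchmark, which do not imply $\alpha$-regret lower bounds. Wan and Zhang (2026) gave an exchange-based algorithm for matroids. Arm-by-arm changes of measure, as in Section 3, are standard for exact regret with linear rewards (Cohen et al., 2017).

*Offline techniques.* We use the hybrid-solution argument of Ward and Živný (2016), Iwata et al. (2016) and Ohsaka and Yoshida (2015). Our samplers are related to residual random greedy (Buchbinder et al., 2014) and random-order contention resolution (Adamczyk and Włodarczyk, 2018; Lee and Singla, 2018).

## 2 BACKGROUND

### 2.1 $k$-Submodular Functions

Let $V=[n]$. An *arm* is a pair $a=(e,i)\in V\times[k]$. An *assignment* is a set of arms with at most one arm per element. If $S$ leaves $e$ unassigned, write $\Delta_af(S)=f(S+a)-f(S)$. By Ward and Živný (2016), a real function on assignments is $k$-submodular if and only if it satisfies both of the following.

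- **Orthant submodularity:** $\Delta_af(S)\ge\Delta_af(S')$ whenever $S\subseteq S'$ and both sides are defined.
- **Pairwise monotonicity:** $\Delta_{(e,i)}f(S)+\Delta_{(e,j)}f(S)\ge0$ for $i\ne j$.

It is *monotone* if all marginal gains are nonnegative. "Non-monotone" means that monotonicity is not assumed.

**Constraints.** An individual size (IS) constraint allows at most $B_i\ge1$ arms of type $i$. A matroid constraint requires the assigned elements to be independent in a loopless matroid $\mathcal M$ of rank $M$. Total size constraints and the unconstrained problem are special cases of the latter. In all cases, the feasible assignments are the common independent sets of at most two matroids on the arms.

**Matroids.** We use three known facts.

- **(F1)** (Brualdi, 1969.) For bases $A,A'$ there is a bijection $\psi:A\to A'$, equal to the identity on $A\cap A'$, such that $A'-\psi(e)+e$ is a basis for all $e\in A$.
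- **(F2)** (Greene, 1973.) For bases $A,A'$ and a partition $A=A_1\sqcup A_2$, there is a partition $A'=A'_1\sqcup A'_2$ such that $A_1\sqcup A'_1$ and $A_2\sqcup A'_2$ are bases.
- **(F3)** (Chekuri et al., 2014.) Let $z$ lie in the independence polytopes of two matroids, and let $Z$ contain each $a$ independently with probability $z_a$. Then $Z$ has a random subset, independent in both matroids, that contains each $a$ with probability at least $(1-1/e)^2z_a\ge\frac38z_a$.

### 2.2 CMAB

In round $t$ the learner plays a feasible assignment $S_t$. It observes only a reward $Y_t\in[0,1]$, drawn independently from a distribution that depends on $S_t$ and has mean $f(S_t)$. Let $\mathrm{OPT}$ be the largest feasible value of $f$. The expected $\alpha$-regret is
$$\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf(S_t).$$
It is always at most $T$.

### 2.3 Problem Statement

Fix a constraint and either the monotone or the non-monotone class. Let $\mathcal R^*_\alpha(T)$ be the infimum over learners of the worst-case $\alpha$-regret.

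Let $P$ be the convex hull of the indicator vectors of the inclusion-maximal feasible assignments. Define
$$\Gamma=\max_{z\in P}\sum_a\sqrt{z_a}.\tag{1}$$
The maximizer $z^*$ is unique and has positive coordinates. Its *density* is $\zeta=\max_az^*_a$. First-order optimality gives
$$\sum_a\frac{z_a}{\sqrt{z^*_a}}\le\Gamma\qquad\text{for all }z\in P.\tag{2}$$
Hence (2) also holds for the indicator vector of any feasible assignment. Symmetry gives the following values.

- For IS constraints, $\zeta\le\max_iB_i/n$. If $B\le n$, then $z^*_{e,i}=B_i/n$ and $\Gamma^2=n(\sum_i\sqrt{B_i})^2$.
- For a matroid, $\zeta\le1/k$ and $\Gamma^2=k(\max_x\sum_e\sqrt{x_e})^2\le nkM$, where $x$ ranges over the basis polytope.
- For a total size constraint $B\le n$, we have $\zeta=B/(nk)$ and $\Gamma^2=nkB$.

The bound $nkM$ can be far from tight. A partition matroid with $M-1$ singleton parts and one large part has $\Gamma^2=O(k(n+M^2))$.

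### 2.4 Linearization-to-Online Framework

**Definition 2.1.** A *$(C,K)$-linearization*, with $C\ge1$, consists of two randomized procedures. Each takes a point $z\in P$ with positive coordinates, and neither knows $f$. The *sampler* outputs a feasible assignment $X(z)$. The *probe* plays one feasible assignment and uses its reward to output a vector $\hat v$. With $v=\mathbb E\hat v$, we require for every feasible $O$ and every arm $a$ that
$$f(O)\le C\,\mathbb Ef(X(z))+\langle v,\mathbf 1_O-z\rangle,\tag{3}$$
$$\mathbb E\hat v_a^2\le K\cdot\mathrm{OPT}/z_a.\tag{4}$$

Let $D(y,z)=\sum_a(\sqrt{y_a}-\sqrt{z_a})^2/\sqrt{z_a}$. This is the Bregman divergence of the square-root regularizer $-2\sum_a\sqrt{z_a}$ (Audibert and Bubeck, 2009).

**Algorithm 1.** Given $\gamma\in(0,1/16]$, set $\eta=\gamma^{5/2}/(K\Gamma)$, $P_\gamma=(1-\gamma)P+\gamma z^*$ and $z=z^*$. In each round:

1. With probability $\gamma$, run the probe and set $\tilde v=\hat v/\gamma$. Otherwise play $X(z)$ and set $\tilde v=0$.
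2. Set $\bar v_a=\min\{\tilde v_a,\,1/(2\eta\sqrt{z_a})\}$ for every arm.
3. Replace $z$ by $\arg\max_{y\in P_\gamma}\{\eta\langle\bar v,y\rangle-D(y,z)\}$.

**Theorem 2.2.** *Suppose some optimal assignment is inclusion-maximal. Given a $(C,K)$-linearization, Algorithm 1 has $\frac{1-3\gamma}C$-regret at most $2K\gamma^{-5/2}\Gamma^2$ for every $T$.*

The proof is in Appendix A.1. The hypothesis holds for monotone functions. By pairwise monotonicity it also holds for all functions under a matroid constraint when $k\ge2$.

Both of our probes use the density $\varphi(s)=1/(\pi\sqrt{s(1-s)})$ on $(0,1)$ and the facts
$$\int_0^1\frac{ds}{\varphi(s)\,s(1-s)}=\pi^2,\qquad\mathbb E[Y^2\mid\text{play }S]\le f(S)\le\mathrm{OPT}.\tag{5}$$

## 3 Lower Bound for All Constraints

### 3.1 Construction

Give arm $a$ the weight $b_a=1/(\Gamma\sqrt{z^*_a})$. Draw independent variables $\theta_a\sim\mathrm{Bernoulli}(z^*_a)$, and put $\ell_\theta(S)=\sum_{a\in S}\theta_ab_a$. Then, with $S$ ranging over feasible assignments,
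$$\sum_{a\in S}b_a\le1,\qquad z^*_ab_a^2=\Gamma^{-2},\qquad\mathbb E\max_S\ell_\theta(S)\ge\tfrac38.\tag{6}$$
The first statement is (2). The third follows from (F3) and $\sum_az^*_ab_a=1$. The second says that an arm which is rarely valuable is proportionally easier to test, so the search is equally expensive everywhere.

**Lemma 3.1.** *Let $\zeta<1$ and $\rho>0$. Let $h$ be a fixed function with values in $[0,\frac12-\rho]$ that is positive on nonempty assignments. If rewards are Bernoulli with mean $h+\rho\ell_\theta$, every learner satisfies*
$$\mathbb E\sum_t\ell_\theta(S_t)\le\frac1{1-\zeta}\Bigg(2\zeta T+\frac{4\rho^2T}{\Gamma^2}\,\mathbb E\sum_{t:S_t\ne\emptyset}\frac1{h(S_t)}\Bigg).$$
*Expectations include the draw of $\theta$.*

*Proof.* Fix $a$ and all coordinates of $\theta$ except $\theta_a$. Let $p_0,p_1$ be the laws of the history when $\theta_a=0,1$. Define
$$N_a=|\{t:a\in S_t\}|,\qquad H_a=\sum_{t:a\in S_t}1/h(S_t).$$
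The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give $\mathrm{KL}(p_0\|p_1)\le2\rho^2b_a^2\,\mathbb E_0H_a$.

Pointwise, $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$. Also $\sum(\sqrt{p_1}-\sqrt{p_0})^2\le\mathrm{KL}(p_0\|p_1)$. Since $0\le N_a\le T$,
$$\mathbb E_1N_a\le\mathbb E_0\big[2N_a+4T\rho^2b_a^2H_a\big].$$
Average over the other coordinates. Conditioning on $\theta_a=0$ increases the mean of a nonnegative variable by a factor of at most $1/(1-\zeta)$. Therefore
$$\mathbb E\sum_t\ell_\theta(S_t)=\sum_ab_az^*_a\,\mathbb E[N_a\mid\theta_a=1]\le\frac1{1-\zeta}\,\mathbb E\sum_ab_a\Big(2\zeta N_a+\frac{4\rho^2T}{\Gamma^2}H_a\Big).$$
Now apply $\sum_{a\in S_t}b_a\le1$ in each round. ∎

### 3.2 Regret Bound

**Theorem 3.2.** *Let $\alpha\in(0,1]$. For any matroid or IS constraint with $\zeta\le\alpha/17$ and any $T$, even for monotone functions,*
$$\mathcal R^*_\alpha(T)\ge\min\Big\{\frac{\alpha T}{32},\ \frac{\alpha^3\Gamma^2}{8704}\Big\}.$$

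*Proof.* Take
$$\rho=\min\Big\{\frac14,\ \frac{\alpha^2\Gamma^2}{1088\,T}\Big\},\qquad h(S)=\frac{\alpha\rho}{16}\mathbf 1[S\ne\emptyset].$$
The function $h+\rho\ell_\theta$ is monotone and $k$-submodular. Since $1/(1-\zeta)\le17/16$, Lemma 3.1 gives
$$\mathbb E\sum_t\ell_\theta(S_t)\le\frac{\alpha T}8+\frac{68\rho T^2}{\alpha\Gamma^2}\le\frac{3\alpha T}{16}.$$
The expected total reward is therefore at most $\alpha\rho T/4$. By (6), the expected benchmark is at least $3\alpha\rho T/8$. Some $\theta$ thus forces regret at least $\alpha\rho T/8$. ∎

**Remark 3.3.** Some sparsity condition is necessary. For monotone functions with $k=1$ and no constraint, selecting everything is optimal.

## 4 Monotone and Non-Monotone Functions with Matroid Constraints

### 4.1 Algorithm

We fix a target $C\le3$ and set two parameters.

- For monotone functions, let $C>2$, $\lambda=1$ and $\delta=(C-2)/2$.
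- For non-monotone functions with $k\ge2$, let $C>1+\sqrt2$, $\lambda=\frac{C+1}{2C}$ and $\delta=\frac{C^2-2C-1}{3C+1}$.

In both cases $0<\delta\le1/2$. Put $\kappa=1+\delta$. *Epoch* $j\in\mathbb Z$ is the time interval $[\kappa^j,\kappa^{j+1})$.

**Choosing elements.** Let $x_e=\sum_iz_{e,i}$, and write $x=\sum_lr_l\mathbf 1_{A_l}$ as a convex combination of bases. A *copy* of $e$ is a pair $c=(l,e)$ with $e\in A_l$. Each copy has an independent clock that rings once, at an exponential time of rate $r_c=r_l$.

We maintain a set $U$ of chosen elements and sets $L_l\subseteq A_l$, each a basis of $\mathcal M/U$. Initially $U=\emptyset$ and $L_l=A_l$. The copy $(l,e)$ is *alive* while $e\in L_l$. In each state, fix bijections $\psi_{l,l'}:L_l\to L_{l'}$ as in (F1). When a live copy $(l,e)$ rings, add $e$ to $U$ and remove $\psi_{l,l'}(e)$ from $L_{l'}$ for every $l'$. This preserves the invariant and kills all copies of $e$. The process ends when $U$ is a basis.

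For each $l$, exactly one live copy in $L_l$ would kill a given live copy $c$ by ringing. Thus **every live copy dies at rate $\sum_lr_l=1$, whatever the history.** Let $\tau_c$ be its death time.

**Choosing types.** For $a=(e,i)$, let $a^+=(e,i+1)$, with types read cyclically. Independently of everything else, each $e\in V$ draws one of its arms $a$ with probability $z_a/x_e$. Its *label* is $a$ with probability $\lambda$ and $a^+$ otherwise. Write $\mathrm{lab}(W)$ for the set of labels of $W\subseteq V$. The sampler outputs $X(z)=\mathrm{lab}(U)$.

**Probe.** Run the sampler. Draw an epoch $j$ with probability $q_j\propto\kappa^{-|j|/2}$, and draw $s\sim\varphi$. Play the labels of all elements chosen before epoch $j$. For each $e$ chosen in epoch $j$, also play its label if $\chi_e=1$, where the $\chi_e$ are independent $\mathrm{Bernoulli}(s)$ variables.

Let $Y$ be the reward. For $a=(e,i)$, let $\tilde z_a=x_e\Pr(e\text{ has label }a)$ and
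$$\hat w_a=\frac{Y\cdot\mathbf 1[e\text{ is chosen in epoch }j\text{ with label }a]}{q_j\,\varphi(s)\,\tilde z_a}\cdot\frac{\chi_e-s}{s(1-s)}.$$
For a vector $w$ indexed by arms, define $w^+_a=w_{a^+}$ in the non-monotone case and $w^+=0$ in the monotone case. The probe outputs $\hat v=\hat w+\delta(\hat w+\hat w^+)$.

### 4.2 Linearization

Order the final set $U$ by epochs, and uniformly at random within each epoch. Let $\mathrm{Pre}(e)$ be the set of elements that precede $e$.

Call $g:2^V\to\mathbb R$ *admissible for $e$* if it is nonincreasing and does not depend on whether its argument contains $e$. For such $g$, put
$$\mu_e(g)=\mathbb E[g(\mathrm{Pre}(e))\mid e\in U].$$

The set $\mathrm{Pre}(e)$ can contain elements chosen after $e$, and choosing $e$ affects which these are. We control this dependence with a larger, possibly dependent, set that is used only in the analysis. Call a ring *eligible* if its copy was alive at the start of the epoch in which it rings. Let $W_u$ be the set of elements with an eligible ring by time $u$. It contains every element chosen by time $u$. Let $\sigma_e\in(0,\infty]$ be the time at which $e$ enters this set.

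**Lemma 4.1.** *Element $e$ is chosen in epoch $j$ with probability $x_e\int_{\kappa^j}^{\kappa^{j+1}}\exp(-u)\,du$. If $g,g'$ are admissible for $e$ and $h=g+g'\ge0$, then*
$$\mathbb E\big[\mathbf 1[\sigma_e<\infty]\,h(W_{\sigma_e})\big]\le\kappa x_e\,\mu_e(h),\tag{7}$$
$$\mathbb E\,g(W_{\sigma_e})\le\mu_e(g)+\delta\mu_e(h).\tag{8}$$

The proof is in Appendix A.2.

**Proposition 4.2.** *The procedures above form a $(C,O(1/\delta))$-linearization.*

*Proof.* All plays are feasible, because they are subsets of $\mathrm{lab}(U)$. For $a=(e,i)$, define
$$g_a(W)=\mathbb E\,\Delta_af(\mathrm{lab}(W-e)),\qquad w_a=\mu_e(g_a),$$
where the first expectation is over the labels. The functions $g_a$ and $g^+_a$ are admissible for $e$, and their sum is nonnegative.

**Mean of the probe.** Fix the sampler's outcome, $j$ and $s$, and suppose $e$ is chosen in epoch $j$ with label $a$. Then $Y(\chi_e-s)/(s(1-s))$ has mean equal to the expected marginal gain of $a$ over the other played arms. Integrating over uniform $s$ gives its marginal gain in a uniformly random order of the epoch (Owen, 1972). The label of $e$ is independent of everything else, and $\Pr(e\in U)=x_e$. Hence $\mathbb E\hat w=w$ and $v=w+\delta(w+w^+)$.

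**Second moment.** Since $u\exp(-u)\le\min\{u,1/u\}$, Lemma 4.1 shows that $e$ is chosen in epoch $j$ with probability at most $x_e\delta\kappa^{-|j|}$. Also $\sum_j\kappa^{-|j|/2}\le8/\delta$. By (5),
$$\mathbb E\hat w_a^2\le\frac{\pi^2\,\mathrm{OPT}}{\tilde z_a}\sum_j\frac{\delta\kappa^{-|j|}}{q_j}\le\frac{64\pi^2\,\mathrm{OPT}}{\delta\,\tilde z_a}.$$
We have $\tilde z_a\ge\lambda z_a\ge z_a/2$. In the non-monotone case, also $\tilde z_{a^+}\ge(1-\lambda)z_a\ge z_a/4$. This proves (4) with $K=O(1/\delta)$.

**Approximation.** Telescoping $f$ along the shuffled order gives
$$\mathbb Ef(X(z))-f(\emptyset)=\langle z,\lambda w+(1-\lambda)w^+\rangle.\tag{9}$$

Now fix the clocks and process the elements of $W_\infty$ in order of $\sigma_e$, revealing each label when its element is processed. Maintain assignments $Q\subseteq H$, starting from $Q=\emptyset$ and $H=O$. To process $e$, delete from $H$ the arm of $O$ at $e$, if there is one. Then add the label of $e$ to both $Q$ and $H$.

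Deleting an arm $o$ lowers $f(H)$ by at most $\Delta_of(Q)$. For the addition, condition on the arm $a$ drawn by $e$. In the non-monotone case the expected increase of $f(H)$ is
$$\lambda\Delta_af(H)+(1-\lambda)\Delta_{a^+}f(H)\ \ge\ -(2\lambda-1)\Delta_{a^+}f(H)\ \ge\ -(2\lambda-1)\Delta_{a^+}f(Q).$$
The addition therefore lowers $f(H)-f(Q)$ by at most $\lambda(\Delta_af(Q)+\Delta_{a^+}f(Q))$ in expectation. In the monotone case it lowers it by at most $\Delta_af(Q)$.

At the end, $f(H)-f(Q)$ is at most the sum of $\Delta_of(Q)$ over the undeleted arms of $O$, whose elements have $\sigma_e=\infty$. Writing $e$ for the element of arm $a$, we obtain
$$f(O)-f(\emptyset)\le\sum_{a\in O}\mathbb Eg_a(W_{\sigma_e})+\lambda\sum_a\frac{z_a}{x_e}\,\mathbb E\big[\mathbf 1[\sigma_e<\infty]\,(g_a+g^+_a)(W_{\sigma_e})\big].$$
By (7) and (8), the right side is at most
$$\langle v,\mathbf 1_O\rangle+\kappa\lambda\langle z,w+w^+\rangle=\langle v,\mathbf 1_O-z\rangle+\big\langle z,\ w+(\kappa\lambda+\delta)(w+w^+)\big\rangle.$$
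In the monotone case $\kappa\lambda+\delta=C-1$. In the non-monotone case $\kappa\lambda+\delta=(C-1)/2=C(1-\lambda)=C\lambda-1$. In both cases the last inner product is $C$ times (9). Since $f(\emptyset)\ge0$, (3) follows. ∎

### 4.3 Regret Bound

**Corollary 4.3.** *Let $\alpha_0=1/2$ for monotone functions, and $\alpha_0=\sqrt2-1$ for non-monotone functions with $k\ge2$. For every matroid and $\varepsilon\in(0,1/8]$, Algorithm 1 achieves $(\alpha_0-\varepsilon)$-regret $O(\varepsilon^{-7/2}\Gamma^2)$. Hence, for $0<\alpha<\alpha_0$ and every matroid with $\zeta\le\alpha/17$,*
$$\mathcal R^*_\alpha(T)=\Theta(\min\{T,\Gamma^2\}),$$
*with constants depending only on $\alpha$.*

*Proof.* Take $1/C=\alpha_0-\varepsilon/2$ and $\gamma=\varepsilon/3$. Then $C\le3$, $\delta=\Omega(\varepsilon)$ and $(1-3\gamma)/C\ge\alpha_0-\varepsilon$. Apply Proposition 4.2 and Theorems 2.2 and 3.2. ∎

## 5 Monotone Functions with Individual Size Constraints

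Theorem 2.2 needs a ratio strictly above the target. The greedy analysis of Ohsaka and Yoshida (2015) gives exactly $1/3$, so we construct a linearization with $C=20/7$.

### 5.1 Algorithm

Split type $i$ into $B_i$ *slots*. Independently, each element $e$ arrives at a uniform time $\tau_e\in[0,1]$. With probability $z_{e,i}$ it proposes to a uniformly random slot of type $i$. With the remaining probability it makes no proposal. Each slot accepts its first proposal, and rejected elements do not try again.

Let $X_s$ be the assignment accepted by time $s$. Let $X^e_s$ be the corresponding assignment when $e$ is removed from the process. The sampler outputs $X_1$.

**Probe.** Draw $s\sim\varphi$, play $X_s$ and observe $Y$. For $a=(e,i)$ define two quantities.

- $J_a$ indicates that, at time $s$, element $e$ is the only proposer to some slot of type $i$.
- $J'_a$ is $\mathbf 1[\tau_e>s]$ times the fraction of slots of type $i$ that are empty at time $s$.

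The output is
$$\hat v_a=\frac{Y\,(C-G(s))}{\varphi(s)}\Big(\frac{J_a}{s\,z_a}-\frac{J'_a}{1-s}\Big),\qquad G(s)=1-\tfrac35s-\tfrac14s^2-\tfrac3{20}s^3.$$
The function $G$ decreases from $G(0)=1$ to $G(1)=0$.

### 5.2 Linearization

For $a=(e,i)$, fix any slot $c$ of type $i$ and define
$$m_a(s)=\mathbb E\big[\mathbf 1[c\text{ is empty in }X^e_s]\ \Delta_af(X^e_s)\big].$$
By symmetry this does not depend on $c$. Let $\xi$ be an independent time with $\Pr(\xi>s)=G(s)$. The next lemma bounds the marginal gain of $a$, which may be blocked, by gains that can be observed.

**Lemma 5.1.** $\displaystyle\mathbb E\,\Delta_af\big(X^e_{\min\{\xi,\tau_e\}}\big)\le\int_0^1(C-G(s))\,m_a(s)\,ds.$

The proof is in Appendix A.3.

**Proposition 5.2.** *For monotone functions, the procedures above form a $(20/7,81)$-linearization.*

*Proof.* If $J_a=1$ then $X_s=X^e_s+a$. If $J'_a>0$ then $X_s=X^e_s$. Since $e$ is independent of the other elements,
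$$v_a=\int_0^1(C-G)\,m_a\,ds.$$
Given $s$, we have $J_aJ'_a=0$, $\mathbb EJ_a\le sz_a$ and $\mathbb E(J'_a)^2\le1-s$. By (5), inequality (4) holds with $C^2\pi^2<81$.

For (3), start from $O$. Whenever an element arrives before time $\xi$, delete its arm of $O$ and insert its accepted proposal, where these exist. The resulting assignment always contains $X_s$, and insertions do not lower $f$. Orthant submodularity therefore gives
$$f(O)\le f(X_\xi)+\sum_{a=(e,i)\in O}\Delta_af\big(X^e_{\min\{\xi,\tau_e\}}\big).$$
Summing the gains of accepted proposals gives $\mathbb Ef(X_s)=f(\emptyset)+\sum_az_a\int_0^sm_a$. Hence
$$\mathbb Ef(X_\xi)=f(\emptyset)+\sum_az_a\int_0^1Gm_a\,ds\le C\,\mathbb Ef(X_1)-\langle v,z\rangle.$$
Lemma 5.1 now gives (3). ∎

### 5.3 Regret Bound

Proposition 5.2 and Theorems 2.2 and 3.2 give the following.

**Corollary 5.3.** *For monotone functions under any IS constraint and any fixed $\alpha<7/20$, Algorithm 1 achieves $\alpha$-regret $O(\Gamma^2)$. If also $\zeta\le\alpha/17$, then $\mathcal R^*_\alpha(T)=\Theta(\min\{T,\Gamma^2\})$. In particular, if $B\le n$ and $\max_iB_i\le n/51$, then*
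$$\mathcal R^*_{1/3}(T)=\Theta\Big(\min\Big\{T,\ n\Big(\sum_{i=1}^k\sqrt{B_i}\Big)^2\Big\}\Big).$$

## 6 Monotone Functions at Ratio 1/2

We combine the instance of Section 3 with a hidden quadratic function in the style of Iwata et al. (2016). The learner can obtain only half of the quadratic part. It therefore has no surplus with which to cover its loss on the linear part.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. For every matroid, if*
$$\Gamma^2\le T\le c_0\,\Gamma^2\min\Big\{k,\frac M{\ln(2nk)}\Big\}^2\qquad\text{and}\qquad\alpha\ge\frac12-\frac{c_0\Gamma}{\sqrt T},$$
*then $\mathcal R^*_\alpha(T)\ge c_0\Gamma\sqrt T$, even for monotone functions.*

*Proof.* Set $\rho=\Gamma/(160\sqrt T)$, $\beta=\rho/200$ and $q_0=\rho/25$.

**Instance.** Split a basis into two parts whose sizes differ by at most one. By (F2), a maximizer of $\ell_\theta$ splits into two pieces, each disjoint from one of the parts and jointly independent with it. By (6), one part $V_0$, chosen independently of $\theta$, has the following property: the best assignment that can be feasibly added to a full assignment of $V_0$ has expected $\ell_\theta$-value at least $3/16$.

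Put $m=|V_0|$, and draw a uniform assignment $O_0$ of $V_0$, independently of $\theta$. Let $p(S)$ be the fraction of $V_0$ assigned by $S$, and let $q(S)=|S\cap O_0|/m$. Define
$$h=\frac{1-(1-p)^2}8+\beta\,\mathbf 1[S\ne\emptyset],\qquad f=h+\frac{(q-q_0)_+^2}8+\rho\ell_\theta,$$
with Bernoulli rewards.

The function $f$ is monotone. For two arms at different elements of $V_0$, the term in $p$ has second difference $-1/(4m^2)$, and the term in $q$ has second difference at most $1/(4m^2)$. For other pairs both differences vanish. Thus $f$ is $k$-submodular. Moreover,
$$\mathrm{OPT}\le\frac12,\qquad\mathbb E\,\mathrm{OPT}\ge\frac{1-q_0}4+\frac{3\rho}{16}.$$

For small $c_0$, the hypotheses imply
$$\zeta\le\frac1k\le\frac1{800},\qquad q_0\ge\frac6k,\qquad T2^{-q_0m}\le\frac\rho{200},\qquad\alpha\ge\frac12-\frac\rho{10}.\tag{10}$$
Indeed, they give $k\ge c_0^{-1/2}$, $m\ge M/3$, $T\le(nk)^4$ and $160\sqrt{c_0}\,\rho\ge\max\{1/k,\ln(2nk)/M\}$.

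**Reward.** First run the learner on $h+\rho\ell_\theta$. Put $\Lambda=\mathbb E\sum_t(1-p(S_t))^2/8$. In each round, either $h(S_t)\ge1/16$ or $(1-p(S_t))^2/8\ge1/16$. Since $h\ge\beta$ on nonempty assignments,
$$\mathbb E\sum_{t:S_t\ne\emptyset}\frac1{h(S_t)}\le16T+\frac{16\Lambda}\beta.$$
Lemma 3.1 gives
$$\rho\,\mathbb E\sum_t\ell_\theta(S_t)\le4\zeta\rho T+\frac{8\rho}{160^2}\Big(16T+\frac{16\Lambda}\beta\Big)\le\frac{\rho T}{100}+\Lambda.$$
Also $\mathbb E\sum_th(S_t)\le T/8-\Lambda+\beta T$. The expected total reward is thus at most $T/8+3\rho T/200$.

In this run the plays are independent of $O_0$, so $m\,q(S_t)$ is dominated by $\mathrm{Bin}(m,1/k)$. A Chernoff bound and (10) show that some play has $q(S_t)>q_0$ with probability at most $T2^{-q_0m}\le\rho/200$. Until such a play occurs, the run agrees with a run on $f$. The expected reward on $f$ is therefore at most $T/8+\rho T/50$.

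The expected regret is at least
$$T\Big(\frac18-\frac\rho{200}+\frac{3\rho}{32}-\frac\rho{20}\Big)-T\Big(\frac18+\frac\rho{50}\Big)\ \ge\ \frac{\rho T}{60}=\frac{\Gamma\sqrt T}{9600}.\qquad∎$$

**Remark 6.2.** Theorem 6.1 covers every result of Nie et al. (2024) with ratio $1/2$ or $k/(2k-1)$. For a total size constraint with $B\ge k\ln(2nk)$ and large $k$, it shows that any horizon-independent bound on the $1/2$-regret is $\Omega(nk^2B)$. At each fixed smaller ratio, the monotone answer is $\Theta(nkB)$.

## 7 Conclusion

For sparse constraints, the single parameter $\Gamma$ determines the minimax regret in every setting where Nie et al. (2024) use ratio $1/3$. It also does so for monotone functions under matroid constraints at every ratio below $1/2$. At $1/2$ the cost is of strictly higher order as $k$ and $M$ grow. The exact rate at $1/2$ remains open, as does the rate for individual size constraints at ratios from $7/20$ to $1/2$.

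## A Missing Proofs

### A.1 Proof of Theorem 2.2

Let $O$ be optimal and inclusion-maximal, and put $y=(1-\gamma)\mathbf 1_O+\gamma z^*\in P_\gamma$. Consider a round that moves from $z$ to $z'$. The optimality condition for the update gives
$$\eta\langle\bar v,y-z\rangle\le D(y,z)-D(y,z')+\big[\eta\langle\bar v,z'-z\rangle-D(z',z)\big].$$
Write $\sqrt{z'_a}=(1+x)\sqrt{z_a}$ and $q=\eta\bar v_a\sqrt{z_a}\le1/2$. Coordinate $a$ contributes to the bracket
$$\sqrt{z_a}\,\big(q(2x+x^2)-x^2\big)\le\sqrt{z_a}\,\frac{q^2}{1-q}\le2\eta^2z_a^{3/2}\tilde v_a^2.$$
Put $K'=K\cdot\mathrm{OPT}/\gamma$. Given the past, (4) yields $\mathbb E\tilde v_a^2\le K'/z_a$. By (1), the bracket has mean at most $2\eta^2K'\Gamma$.

Next we bound the effect of clipping. The inequality $(x-L)_+\le x^2/(4L)$ gives $0\le\tilde v_a-\bar v_a\le\eta\sqrt{z_a}\,\tilde v_a^2/2$. Using $z\ge\gamma z^*$ and (2),
$$\mathbb E\langle\tilde v-\bar v,y-z\rangle\le\frac{\eta K'}2\sum_a\frac{y_a}{\sqrt{z_a}}\le\frac{\eta K'\Gamma}{2\sqrt\gamma}.$$
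Inequality (2) also gives $D(y,z^*)\le2\Gamma$. Summing over rounds and using $\gamma\le1/16$,
$$\mathbb E\sum_t\langle v_t,y-z_t\rangle\le\frac{2\Gamma}\eta+\frac{\eta K'\Gamma T}{\sqrt\gamma}=2K\gamma^{-5/2}\Gamma^2+\gamma T\cdot\mathrm{OPT}.$$

The point $z^*$ is a mixture of feasible assignments, all of nonnegative value. Averaging (3) therefore gives
$$\langle v_t,y-z_t\rangle\ge(1-\gamma)\mathrm{OPT}-CF_t,\qquad F_t=\mathbb E[f(X(z_t))\mid z_t].$$
The expected total reward is at least
$$(1-\gamma)\,\mathbb E\sum_tF_t\ge\frac{1-3\gamma}C\,T\cdot\mathrm{OPT}-2K\gamma^{-5/2}\Gamma^2.\qquad∎$$

### A.2 Proof of Lemma 4.1

All sums over $c$ range over the copies of $e$, so $\sum_cr_c=x_e\le1$. For admissible $g$, define
$$\nu_0(g)=\sum_c\frac{r_c}{x_e}\,\mathbb E\int_0^{\tau_c}g(W_u)\,du,\qquad\nu(g)=\sum_c\frac{r_c}{x_e}\,\mathbb E\int_0^{\tau_c}g(W_{\kappa u})\,du.$$
Since $g$ is nonincreasing, $\nu(g)\le\nu_0(g)$. A change of variable gives
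$$\kappa\nu(g)=\sum_c\frac{r_c}{x_e}\,\mathbb E\int_0^{\kappa\tau_c}g(W_u)\,du.$$

**Step 1: $\nu(g)\le\mu_e(g)$.** Fix $c$ and $j$. Condition on the history up to time $\kappa^j$ and on all clocks except that of $c$. Eligibility is decided at the start of the epoch, so $g(W_{\kappa^{j+1}})$ is now fixed. The copy $c$ still rings at rate $r_c$ while it is alive. Hence
$$\mathbb E\big[\mathbf 1[c\text{ rings alive in epoch }j]\,g(W_{\kappa^{j+1}})\big]=r_c\,\mathbb E\int_{\kappa^j}^{\kappa^{j+1}}\mathbf 1[\tau_c>u]\,g(W_{\kappa^{j+1}})\,du.$$
Taking $g=1$ and using $\Pr(\tau_c>u)=\exp(-u)$ proves the first claim of the lemma. In particular $\Pr(e\in U)=x_e$.

On the event on the left, $\mathrm{Pre}(e)\subseteq W_{\kappa^{j+1}}$. On the right, $W_{\kappa^{j+1}}\subseteq W_{\kappa u}$. Summing over $c$ and $j$ gives $\nu(g)\le\mu_e(g)$. The sign of $g$ plays no role here.

**Step 2: proof of (7).** A ring of $c$ at time $u$ can be eligible only if $u<\kappa\tau_c$, and the ringing rate is at most $r_c$. Since $h$ is nonnegative and ignores $e$,
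$$\mathbb E\big[\mathbf 1[\sigma_e<\infty]\,h(W_{\sigma_e})\big]\le\sum_cr_c\,\mathbb E\int_0^{\kappa\tau_c}h(W_u)\,du=\kappa x_e\nu(h).$$
Step 1 gives (7).

Let $\mathcal E$ be the event that $e$ enters $W$ through a copy that is already dead. The same argument, restricted to $u>\tau_c$, gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,h(W_{\sigma_e})]\le\sum_cr_c\,\mathbb E\int_{\tau_c}^{\kappa\tau_c}h(W_u)\,du\le\kappa\nu(h)-\nu_0(h).\tag{11}$$

**Step 3: proof of (8).** For every copy $c$ we claim
$$g(W_{\sigma_e})\le g(W_{\tau_c-})+\mathbf 1_{\mathcal E}\,h(W_{\sigma_e}).\tag{12}$$
If $\tau_c\le\sigma_e$, this holds because $g$ is nonincreasing. If $\sigma_e<\tau_c$, then $\mathcal E$ occurs, because choosing $e$ would have killed $c$. As $g'$ is nonincreasing,
$$g(W_{\sigma_e})-g(W_{\tau_c-})\le h(W_{\sigma_e})-h(W_{\tau_c-})\le h(W_{\sigma_e}).$$
This proves (12).

Since $c$ dies at rate one, $\mathbb Eg(W_{\tau_c-})=\mathbb E\int_0^{\tau_c}g(W_u)\,du$. Average (12) with weights $r_c/x_e$ and apply (11):
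$$\mathbb Eg(W_{\sigma_e})\le\kappa\nu(h)-\nu_0(g')\le\kappa\nu(h)-\nu(g')=\nu(g)+\delta\nu(h).$$
Step 1 completes the proof. ∎

### A.3 Proof of Lemma 5.1

Remove $e$ from the process. Every other element $j$ proposes to the slot $c$ with probability $p_j=z_{j,i}/B_i$, and $\sum_jp_j\le1$. Add a dummy element, which either proposes to $c$ or does nothing, so that $\sum_jp_j=1$. It has no effect on the other slots. Define three processes.

- $g_s$ is the marginal gain of $a$ over the arms accepted by time $s$ in slots other than $c$.
- $I_s$ indicates that nobody has proposed to $c$ by time $s$.
- $d_s=\sum_{j:\tau_j\le s}p_j$.

The process $g_s$ is nonnegative and nonincreasing. Moreover, $\Delta_af(X^e_s)\le g_s$ and $\mathbb E[I_sg_s]\le m_a(s)$.

Let $D_l\ge0$ be the drop in $g$ when element $l$ arrives. Since $\Pr(\min\{\xi,\tau_e\}>s)=(1-s)G(s)$, the left side of the lemma is at most
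$$g_0-\mathbb E\sum_l(1-\tau_l)\,G(\tau_l)\,D_l.\tag{13}$$

**Step 1: drops also occur when $c$ is occupied.** Fix $j\ne l$, condition on all variables except those of $j$, and write $s=\tau_l$. The drop $D_l$ has the same value in the following two cases.

- Element $j$ arrives after $s$, which has probability $1-s$.
- Element $j$ proposes to $c$ before $s$, which has probability $sp_j$.

In the sum in (13), keep only the events that $c$ has received zero or one proposals by time $\tau_l$. Together with the comparison above, this shows that the expected sum is at least
$$\mathbb E\sum_l(1-\tau_l)G(\tau_l)D_lI_{\tau_l}\Big(1+\frac{\tau_l(1-d_{\tau_l})}{1-\tau_l}\Big)=\mathbb E\sum_lD_lI_{\tau_l}G(\tau_l)(1-\tau_ld_{\tau_l}).$$
Put $\phi(d)=d^2+\frac14\ge d$ and $Z_s=I_sG(s)(1-s\phi(d_s))$. Then (13) is at most $g_0-\mathbb E\sum_lD_lZ_{\tau_l}$. Since $Z_0=1$ and $Z_1=0$, integration by parts shows that this equals
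$$-\mathbb E\int_0^1g_{s-}\,dZ_s.\tag{14}$$

**Step 2: the drift of $Z$.** Each element that has not yet arrived does so at rate $1/(1-s)$. When $I_s=0$, the process $Z$ stays at zero. When $I_s=1$, write $d=d_s$ and $\phi=\phi(d)$. The negative of the drift of $Z$ is
$$-G'(1-s\phi)+G\phi+\frac G{1-s}\Big[(1-d)(1-s\phi)+s\sum_{j:\tau_j>s}p_j(1-p_j)(2d+p_j)\Big].$$
The first term in the bracket comes from proposals to $c$, and the second from all other arrivals.

By the AM–GM inequality, $(1-p_j)(2d+p_j)\le(d+\frac12)^2=\phi+d$. The bracket is therefore at most $(1-d)(1+sd)\le1-(1-s)d$. Also $-G'\ge0$, $\phi\ge\frac14$ and $\phi-d\le\frac14$. The whole expression is thus at most
$$\omega(s)=-G'(s)\Big(1-\frac s4\Big)+\frac{G(s)}4+\frac{G(s)}{1-s}.$$
This function is nonnegative and bounded, because $G(s)=(1-s)(1+\frac25s+\frac3{20}s^2)$. It follows that (14) is at most
$$\int_0^1\omega(s)\,\mathbb E[I_sg_s]\,ds\le\int_0^1\omega(s)\,m_a(s)\,ds.$$

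**Step 3: the constant.** Expanding gives
$$\omega(s)+G(s)=\frac{57}{20}+\frac{13}{80}s^2-\frac3{10}s^3.$$
On $[0,1]$ the maximum is attained at $s=13/36$. It equals
$$\frac{57}{20}+\frac{2197}{311040}<\frac{57}{20}+\frac1{140}=\frac{20}7.$$
Hence $\omega\le C-G$, which proves the lemma. ∎
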